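\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{A Short Proof of Bayes Risk Consistency of Kernel
Classification Rules for Spike Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
\noindent A spike train can be classified by estimating the intensity of each
class from labeled recordings and substituting the estimates into the Bayes rule.
Pawlak, Pabian and Rzepka derived the Bayes risk consistency of this method from
the uniform convergence of kernel estimates. This paper gives a shorter proof in
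two steps. Multiplying out the likelihood bounds the excess risk in terms of the
$\mathcal{L}^1$ error of the estimates, and a bias and variance calculation shows
that this error vanishes. The proof covers all integrable intensities and every
kernel that is a probability density. For a training set of size $L$ and a
bandwidth $h\to0$, it requires only $Lh\to\infty$ in place of $Lh^3\to\infty$.
We also settle the treatment of training trains without spikes, for which the
original estimate is undefined.
\end{abstract}

\begin{IEEEkeywords}
Bayes risk consistency, plug-in rules, kernel estimates, Poisson processes
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} recordings in neuroscience and engineering consist only of
the times at which events occur. Such a recording is called a spike
train~\cite{gerstner}, and its basic model is the Poisson process~\cite{daley}.
In the classification problem one has $L$ labeled trains and must decide which of
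two unknown intensities has produced a new train. A rule is Bayes risk consistent
if its probability of error tends to the least possible value as $L\to\infty$.
For Euclidean data, the consistency of rules built from density estimates is
classical~\cite{vanryzin,greblicki,dgl}. For Poisson processes, Cholaquidis
\emph{et al.}~\cite{cholaquidis} base the consistency of a kernel rule on the
pointwise convergence of the intensity estimate, which they prove for continuous
intensities bounded away from zero. Related problems for Cox processes and
diffusion paths are treated in~\cite{biau,denis}.

Pawlak, Pabian and Rzepka give a consistency criterion for general plug-in
rules~\cite[Theorem~6]{ppr} and, as their main result, apply it to the kernel
rule~\cite[Theorem~7]{ppr}. They assume uniformly continuous intensities that are
bounded away from zero and infinity on the observation window, a kernel that is a
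symmetric density on $[-1,1]$, and a bandwidth with $h\to0$ and $Lh^3\to\infty$.
Their proof has four stages. A martingale decomposition and a covering argument
give uniform convergence of the estimate away from the endpoints, under
additional Lipschitz conditions. Helly's theorem carries the convergence over to
the log-likelihood ratio. The individual decisions are then shown to converge,
and finally they are integrated to obtain the risk.

In this paper we prove both theorems without these stages. The likelihood of a
train is a product, and the integral of a product over all trains is an
exponential (Section~\ref{sec:bayes}). If one does not take logarithms, this
identity bounds the excess risk directly in terms of the $\mathcal{L}^1$ error of
the estimated intensities (Section~\ref{sec:plugin}). For a kernel estimate, that
error is controlled by integrating the bias and the variance
(Section~\ref{sec:kernel}). Small values of the intensities, ties and the
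endpoints of the window need no separate treatment. The two lemmas that make up
the proof are established in Appendices~\ref{app:A} and~\ref{app:B}.

The ingredients are known. The comparison of the excess risk with the
$\mathcal{L}^1$ error of the class densities is standard~\cite{dg,dgl}. So is the
continuity of a Poisson law in its intensity, which is usually obtained by
coupling or through the Hellinger distance, see~\cite{reiss} and, for a recent
use,~\cite{ma}. Our kernel calculation is a weighted form of the usual argument
of $\mathcal{L}^1$ density estimation~\cite{devroye83,dg}, and conditioning on
the numbers of spikes is also used in~\cite{cholaquidis}. The contribution here
is their combination into a short proof. No result of these works is used without
proof.

Throughout, the window $[0,T]$ is fixed, all functions are measurable, and
$\norm{u}=\int_0^T|u(t)|\,dt$. We write $\mathbf{1}(A)$ for the indicator of $A$
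and $a_+=\max(a,0)$. The mark $(P)$ after a limit means that it holds in
probability as $L\to\infty$.

\section{Bayes Classification Rule}
\label{sec:bayes}

\noindent A train with $n$ spikes is a point $\x=[t_1,\ldots,t_n;n]$ of the
simplex $\mathbb{C}_n=\{0\le t_1<\cdots<t_n\le T\}$. The set $\mathbb{C}_0$
consists of the empty train. Let $\mu$ be the measure on the union of these sets
that is Lebesgue measure on $\mathbb{C}_n$ for $n\ge1$ and gives mass one to
$\mathbb{C}_0$. For a function $u$ on $[0,T]$ put
$u^{\otimes}(\x)=\prod_{k=1}^n u(t_k)$, the empty product being one. Up to a null
set, $[0,T]^n$ consists of $n!$ permuted copies of $\mathbb{C}_n$. Therefore, for
$u\ge0$,
\begin{equation}
  \int u^{\otimes}\,d\mu=\sum_{n=0}^{\infty}\frac{\norm{u}^n}{n!}=e^{\norm{u}} .
  \label{eq:exp}
\end{equation}

The label $Y$ equals $\omega_i$ with probability $\pi_i>0$, $i=1,2$. Given
$Y=\omega_i$, the train $\X$ is a Poisson process with intensity $\lambda_i\ge0$.
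This means that its density with respect to $\mu$ is
$e^{-\tau_i}\lambda_i^{\otimes}$, where $\tau_i=\norm{\lambda_i}$. Our only
assumption on the intensities is $0<\tau_i<\infty$, so that the shape densities
$p_i=\lambda_i/\tau_i$ are defined. On $\mathbb{C}_n$ we have
\begin{equation}
  e^{-\tau_i}\lambda_i^{\otimes}(\x)
  =\frac{e^{-\tau_i}\tau_i^n}{n!}\cdot n!\prod_{k=1}^n p_i(t_k).
  \label{eq:factor}
\end{equation}
Thus the number $N$ of spikes is Poisson with mean $\tau_i$ and, given $N$, the
spike times are $N$ independent draws from $p_i$ arranged in increasing order.

The joint density of the train and the label $\omega_i$ is
\begin{equation*}
  g_i=c_i\lambda_i^{\otimes},\qquad c_i=\pi_ie^{-\tau_i}.
\end{equation*}
A rule that assigns $\x$ to the class $\omega_{\psi(\x)}$ is correct with
probability $\int g_{\psi(\x)}(\x)\,d\mu(\x)$. The Bayes rule therefore selects
the larger of $g_1(\x)$ and $g_2(\x)$. If $\R_T^*$ is its probability of error and
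$\R(\psi)$ is that of $\psi$, then
\begin{equation}
  \R(\psi)-\R_T^*=\int\Big[\max_i g_i(\x)-g_{\psi(\x)}(\x)\Big]d\mu(\x).
  \label{eq:excess}
\end{equation}

\section{Nonparametric Classification Rules}

\subsection{Plug-in Classifiers}
\label{sec:plugin}

\noindent The training set consists of independent copies
$(\X_1,Y_1),\ldots,(\X_L,Y_L)$ of $(\X,Y)$, which are also independent of
$(\X,Y)$. The train $\X_j$ has $N^{[j]}$ spikes, at the times $t_l^{[j]}$. Let
$L_i$ be the number of trains labeled $\omega_i$, and put
\begin{equation*}
  \wh\pi_i=\frac{L_i}{L},\qquad
  \wh\tau_i=\frac1{L_i}\sum_{j=1}^L N^{[j]}\,\mathbf{1}(Y_j=\omega_i),
\end{equation*}
with $\wh\tau_i=0$ if $L_i=0$. Given any estimates $\wh p_i$ of the shape
densities, define
\begin{equation*}
  \wh\lambda_i=\wh\tau_i\,\wh p_i,\qquad
  \wh c_i=\wh\pi_ie^{-\wh\tau_i},\qquad
  \wh g_i=\wh c_i\,\wh\lambda_i^{\otimes}.
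\end{equation*}
The plug-in rule assigns $\x$ to $\omega_1$ if
\begin{equation}
  \wh g_1(\x)\ge\wh g_2(\x),
  \label{eq:rule}
\end{equation}
and to $\omega_2$ otherwise. Taking logarithms gives the form used
in~\cite[Section~IV-A]{ppr},
\begin{equation*}
  \sum_{k=1}^n\log\frac{\wh p_1(t_k)}{\wh p_2(t_k)}\ge
  \wh\tau_1-\wh\tau_2+n\log\frac{\wh\tau_2}{\wh\tau_1}+\log\frac{L_2}{L_1}.
\end{equation*}
The two forms agree whenever the logarithmic one is defined. Our results hold for
any way of breaking ties in~\eqref{eq:rule}.

Let $\R_{L,T}$ be the probability of error of the plug-in rule, conditional on
the training set. It obeys the following deterministic bound.

\begin{lemma}
\label{lem:risk}
For every training set,
\begin{equation}
  0\le\R_{L,T}-\R_T^*\le\sum_{i=1}^2\pi_i\left[
  \left(1+\frac{|\wh c_i-c_i|}{c_i}\right)e^{\|\wh\lambda_i-\lambda_i\|}-1\right].
  \label{eq:risk}
\end{equation}
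\end{lemma}

Lemma~\ref{lem:risk} is proved in Appendix~\ref{app:A}. By the law of large
numbers, $\wh\pi_i\to\pi_i$ and $\wh\tau_i\to\tau_i$ $(P)$, and hence
$\wh c_i\to c_i$ $(P)$. Moreover,
\begin{equation}
  \|\wh\lambda_i-\lambda_i\|\le\wh\tau_i\norm{\wh p_i-p_i}+|\wh\tau_i-\tau_i| .
  \label{eq:triangle}
\end{equation}
Substituting these facts into~\eqref{eq:risk} proves the following criterion.

\begin{theorem}
\label{thm:plugin}
If $\norm{\wh p_i-p_i}\to0$ $(P)$ for $i=1,2$, then $\R_{L,T}\to\R_T^*$ $(P)$.
\end{theorem}

Since $\norm{u}\le T\sup|u|$, this contains~\cite[Theorem~6]{ppr}, where uniform
convergence on $[0,T]$ is assumed.

\subsection{Kernel Classifiers}
\label{sec:kernel}

\noindent Let $K$ be a probability density on the real line, let $h=h(L)>0$ be a
nonrandom bandwidth, and put $K_h(t)=K(t/h)/h$. Let
$J_i=\{j\le L:Y_j=\omega_i,\ N^{[j]}\ge1\}$ index the nonempty trains of class
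$\omega_i$, and let $m_i$ be their number. Two kernel estimates occur
in~\cite[Section~IV-B]{ppr}, and we treat both. The classifier is defined there
by averaging the shape estimates of the individual trains,
\begin{equation}
  \wh p_i(t)=\frac1{m_i}\sum_{j\in J_i}\frac1{N^{[j]}}
  \sum_{l=1}^{N^{[j]}}K_h\big(t-t_l^{[j]}\big).
  \label{eq:avg}
\end{equation}
The analysis there is carried out for the average of the intensity estimates of
the individual trains. That average is $\wh\lambda_i=\wh\tau_i\wh p_i$ with
\begin{equation}
  \wh p_i(t)=\frac1{L_i\wh\tau_i}\sum_{j\in J_i}
  \sum_{l=1}^{N^{[j]}}K_h\big(t-t_l^{[j]}\big).
  \label{eq:pool}
\end{equation}
In both cases we set $\wh p_i=0$ if $m_i=0$. In~\cite{ppr} the
average~\eqref{eq:avg} is written over all $L_i$ trains, so that an empty train
contributes the undefined term $0/0$. Formula~\eqref{eq:avg} agrees with the
original whenever the original is defined. Example~\ref{ex:empty} below shows
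that the undefined terms cannot simply be replaced by zero.

\begin{lemma}
\label{lem:kernel}
Suppose that
\begin{equation}
  h\to0\quad\text{and}\quad Lh\to\infty\quad\text{as}\quad L\to\infty .
  \label{eq:band}
\end{equation}
Then each of the estimates~\eqref{eq:avg} and~\eqref{eq:pool} satisfies
$\norm{\wh p_i-p_i}\to0$ $(P)$.
\end{lemma}

Lemma~\ref{lem:kernel} is proved in Appendix~\ref{app:B}. Its conclusion is the
hypothesis of Theorem~\ref{thm:plugin}, so the main result follows.

\begin{theorem}
\label{thm:main}
Let $\lambda_1,\lambda_2$ be intensities with finite positive integrals over
$[0,T]$, let $K$ be a probability density, and let~\eqref{eq:band} hold. Then the
kernel rule~\eqref{eq:rule}, formed with either~\eqref{eq:avg}
or~\eqref{eq:pool}, satisfies
\begin{equation*}
  \R_{L,T}\to\R_T^*\quad(P).
\end{equation*}
\end{theorem}

The conditions $h\to0$ and $Lh^3\to\infty$ imply~\eqref{eq:band}, so
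Theorem~\ref{thm:main} contains~\cite[Theorem~7]{ppr}. It also admits
intensities that vanish, jump or are unbounded, and kernels without compact
support, such as the Gaussian kernel used in the simulations of~\cite{ppr}. The
remark and the example that follow are not needed for its proof.

\begin{remark}
\label{rem:rate}
The rate of convergence is left open in~\cite{ppr}, and our proof gives an upper
bound. Assume in addition that $K$ is bounded, that $\int|u|K(u)\,du<\infty$, and
that the intensities have bounded variation on $[0,T]$, as Lipschitz intensities
do. Then $\norm{p_i(\cdot-s)-p_i}\le V_i|s|$, where $V_i$ is the total variation
of $p_i$ extended by zero to the real line. Inequality~\eqref{eq:final} of
Appendix~\ref{app:B}, with $B=\sup K$, gives
$\norm{\wh p_i-p_i}=\mathcal{O}_P(h+(Lh)^{-1/2})$. The errors of $\wh\tau_i$ and
$\wh c_i$ are $\mathcal{O}_P(L^{-1/2})$. Hence, by~\eqref{eq:risk}
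and~\eqref{eq:triangle},
\begin{equation*}
  \R_{L,T}-\R_T^*=\mathcal{O}_P\big(h+(Lh)^{-1/2}\big),
\end{equation*}
which is $\mathcal{O}_P(L^{-1/3})$ for $h=L^{-1/3}$. We do not claim that this
rate is optimal.
\end{remark}

\begin{example}
\label{ex:empty}
Suppose that the empty trains enter the average as zeros, i.e., that the divisor
$m_i$ in~\eqref{eq:avg} is replaced by $L_i$. Since
$m_i/L_i\to1-e^{-\tau_i}$ $(P)$, Lemma~\ref{lem:kernel} shows that now
$\|\wh\lambda_i-\wt\lambda_i\|\to0$ $(P)$, where
$\wt\lambda_i=(1-e^{-\tau_i})\lambda_i$. Put
$\wt g_i=c_i\wt\lambda_i^{\otimes}$. Inequality~\eqref{eq:product} of
Appendix~\ref{app:A} gives $\int|\wh g_i-\wt g_i|\,d\mu\to0$ $(P)$.

Take $T=1$, $\pi_1=1/4$, $\pi_2=3/4$ and the constant intensities $\lambda_1=2a$,
$\lambda_2=a$, where $a=\log2$. Then $c_1=1/16$, $c_2=3/8$, $\wt\lambda_1=3a/2$
and $\wt\lambda_2=a/2$. On $\mathbb{C}_2$, which has measure $1/2$,
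\begin{equation*}
  g_2-g_1=\frac{a^2}{8},\qquad \wt g_1-\wt g_2=\frac{3a^2}{64}.
\end{equation*}
Let $E$ be the part of $\mathbb{C}_2$ on which the rule makes the Bayes decision
$\omega_2$. On $E$ we have $\sum_i|\wh g_i-\wt g_i|\ge3a^2/64$, so
$\mu(E)\to0$ $(P)$. By~\eqref{eq:excess}, the excess risk is at least
$(1/2-\mu(E))\,a^2/8$, which tends to $a^2/16>0$. With this convention the rule is
therefore inconsistent, even for constant intensities.
\end{example}

\section{Concluding Remarks}

\noindent The consistency of a plug-in rule for spike trains follows from the
$\mathcal{L}^1$ consistency of its shape estimates, and kernel estimates have
this property without any smoothness assumption. The proof is the same for any
finite number of classes, with the sum in~\eqref{eq:risk} taken over all of them,
and each class may have its own bandwidth. Since Lemma~\ref{lem:risk} holds for
every training set, Theorem~\ref{thm:plugin} also applies to any data-driven
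bandwidth that gives $\mathcal{L}^1$ consistent estimates. We have not examined
whether the cross-validated bandwidth of~\cite{ppr} does so. The results
of~\cite{ppr} on the limit $T\to\infty$ concern a separate question and are not
considered here.

\appendices

\section{}
\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
The integrand in~\eqref{eq:excess} is nonnegative and vanishes where the plug-in
rule agrees with the Bayes rule. Where the Bayes rule selects $\omega_i$ and the
plug-in rule selects $\omega_j\ne\omega_i$, we have $\wh g_j\ge\wh g_i$, and so
$g_i-g_j\le(g_i-\wh g_i)+(\wh g_j-g_j)$. Hence
\begin{equation}
  0\le\R_{L,T}-\R_T^*\le\sum_{i=1}^2\int|\wh g_i-g_i|\,d\mu .
  \label{eq:l1}
\end{equation}
For finitely many $a_k\ge0$ and real $b_k$, multiplying out and using the
triangle inequality gives
\begin{equation*}
  \Big|\prod_k(a_k+b_k)-\prod_ka_k\Big|\le\prod_k(a_k+|b_k|)-\prod_ka_k .
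\end{equation*}
Thus, for any $c\ge0$, any integrable $\lambda\ge0$, and any real-valued
$\wh c$ and $\wh\lambda$,
\begin{equation*}
  \big|\wh c\,\wh\lambda^{\otimes}-c\lambda^{\otimes}\big|\le
  \big(c+|\wh c-c|\big)\big(\lambda+|\wh\lambda-\lambda|\big)^{\otimes}
  -c\lambda^{\otimes}.
\end{equation*}
Both terms on the right are integrated by~\eqref{eq:exp}, with the result
\begin{equation}
  \int\big|\wh c\,\wh\lambda^{\otimes}-c\lambda^{\otimes}\big|\,d\mu\le
  e^{\norm{\lambda}}\Big[\big(c+|\wh c-c|\big)e^{\|\wh\lambda-\lambda\|}-c\Big].
  \label{eq:product}
\end{equation}
Applying this to each term of~\eqref{eq:l1} and using $c_ie^{\tau_i}=\pi_i$
gives~\eqref{eq:risk}.
\end{proof}

\section{}
\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Fix a class, drop its index $i$, and extend $p$ by zero outside $[0,T]$. By the
law of large numbers, $m/L\to q=\pi(1-e^{-\tau})>0$ $(P)$. Hence the event
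$A=\{m\ge qL/2\}$ has probability tending to one.

Condition on all the labels $Y_j$ and counts $N^{[j]}$, and denote the
conditional mean and variance by $\mathbb{E}'$ and $\mathbf{Var}'$. The labels
and counts determine whether $A$ occurs, and we suppose that it does. Neither
estimate depends on the order of the spikes within a train. So,
by~\eqref{eq:factor}, both can be represented as
\begin{equation*}
  \wh p(t)=\sum_r w_rK_h(t-S_r),\qquad \sum_r w_r=1,\qquad 0\le w_r\le\frac1m ,
\end{equation*}
where the $S_r$ are independent with density $p$ and the weights are fixed by the
conditioning. Indeed, a spike of train $j$ has weight $1/(mN^{[j]})$
in~\eqref{eq:avg}. In~\eqref{eq:pool} its weight is the reciprocal of the total
number of spikes in the class, and this number is at least $m$.

The conditional mean of $\wh p(t)$ is $\bar p(t)=\int K(u)\,p(t-hu)\,du$, and
\begin{equation*}
  \norm{\bar p-p}\le b(h):=\int K(u)\norm{p(\cdot-hu)-p}\,du .
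\end{equation*}
The norm under the integral is at most $2$. For each $u$ it tends to zero with
$h$, because translation is continuous in $\mathcal{L}^1$. By dominated
convergence, $b(h)\to0$.

Suppose first that $K\le B$ for a constant $B$. Then $K_h^2\le(B/h)K_h$, and
$\sum_rw_r^2\le1/m$, so that
\begin{equation*}
  \mathbf{Var}'\big[\wh p(t)\big]\le
  \sum_rw_r^2\,\mathbb{E}'\big[K_h^2(t-S_r)\big]\le\frac{B}{mh}\,\bar p(t).
\end{equation*}
Since $\norm{\bar p}\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}
  \mathbb{E}'\norm{\wh p-\bar p}\le
  \left(T\int_0^T\mathbf{Var}'\big[\wh p(t)\big]\,dt\right)^{1/2}
  \le\sqrt{\frac{TB}{mh}} .
  \label{eq:var}
\end{equation}
For a general $K$ and any $B>0$, write $K=\min(K,B)+(K-B)_+$ and split $\wh p$
and $\bar p$ accordingly. The derivation of~\eqref{eq:var} used only
$0\le K\le B$ and $\int K\le1$, so it applies to the first part. The second parts
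of $\wh p$ and $\bar p$ each have norm at most $\int(K-B)_+$. Adding the bounds
and averaging over the labels and counts, we obtain
\begin{equation}
  \mathbb{E}\big[\norm{\wh p-p}\mathbf{1}(A)\big]\le
  b(h)+\sqrt{\frac{2TB}{qLh}}+2\int\big(K(u)-B\big)_+\,du .
  \label{eq:final}
\end{equation}
With $B=\sqrt{Lh}\to\infty$, all three terms tend to zero, the last by dominated
convergence. Markov's inequality and $\mathbf{P}(A)\to1$ complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{gerstner}
W.~Gerstner, W.~M. Kistler, R.~Naud, and L.~Paninski, \emph{Neuronal Dynamics}.
Cambridge Univ. Press, 2014.

\bibitem{daley}
D.~J. Daley and D.~Vere-Jones, \emph{An Introduction to the Theory of Point
Processes}, vol.~I, 2nd~ed. Springer, 2003.

\bibitem{vanryzin}
J.~Van~Ryzin, ``Bayes risk consistency of classification procedures using density
estimation,'' \emph{Sankhy\={a} Ser.~A}, vol.~28, pp.~261--270, 1966.

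\bibitem{greblicki}
W.~Greblicki, ``Asymptotically optimal pattern recognition procedures with
density estimates,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~2,
pp.~250--251, 1978.

\bibitem{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern
Recognition}. Springer, 1996.

\bibitem{cholaquidis}
A.~Cholaquidis, L.~Forzani, P.~Llop, and L.~Moreno, ``On the classification
problem for Poisson point processes,'' \emph{J. Multivariate Anal.}, vol.~153,
pp.~1--15, 2017, arXiv:1512.06809.

\bibitem{biau}
G.~Biau, B.~Cadre, and Q.~Paris, ``Cox process functional learning,''
arXiv:1410.4029, 2014.

\bibitem{denis}
C.~Denis, C.~Dion-Blanc, E.~Ella~Mintsa, and V.-C. Tran, ``Nonparametric plug-in
classifier for multiclass classification of S.D.E. paths,'' arXiv:2212.10259,
2022.

\bibitem{ppr}
M.~Pawlak, M.~Pabian, and D.~Rzepka, ``Bayes risk consistency of nonparametric
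classification rules for spike trains data,'' arXiv:2308.04796, 2023.

\bibitem{dg}
L.~Devroye and L.~Gy\"orfi, \emph{Nonparametric Density Estimation: The $L_1$
View}. Wiley, 1985.

\bibitem{reiss}
R.-D. Reiss, \emph{A Course on Point Processes}. Springer, 1993.

\bibitem{ma}
P.~Ma, ``Bayesian soft-tree Poisson process model for covariate-dependent point
patterns,'' arXiv:2610.11343, 2026.

\bibitem{devroye83}
L.~Devroye, ``The equivalence of weak, strong and complete convergence in $L_1$
for kernel density estimates,'' \emph{Ann. Statist.}, vol.~11, no.~3,
pp.~896--904, 1983.

\end{thebibliography}

\end{document}
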